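\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vf}{\bm{f}}
\newcommand{\va}{\bm{a}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\vn}{\bm{\nu}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{Optimal Multicast Service Chain Control:\\ A Short Proof by Marginal Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Llorca, Tulino, and Molisch proposed a distributed max-weight policy for multicast service chains, with average backlog $\mathcal{O}(V)$ and average cost within $\mathcal{O}(1/V)$ of the optimum at every arrival rate interior to the capacity region. The existing analysis first restricts how packets are duplicated, and then constructs an optimal stationary randomized policy for comparison. In this paper, we prove the same bounds without either step. We price each packet by the largest backlog difference obtainable by removing some of its destinations, and use these prices to bound any competing policy that processes, routes, and duplicates packets (without coding or merging them). As in the original model, arrivals are i.i.d.\ with finite second moments. We make two conventions explicit: the capacity region is defined by stability, and the weights use the queue that a copy actually joins on reaching a destination. Examples show that the theorem fails if either is dropped. The characterization of the capacity region follows as a corollary.
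\end{abstract}

\section{Introduction}

In services such as video conferencing and vehicle coordination, one data-stream passes through a chain of functions and is then consumed by several users. A network can save resources by carrying a single copy as far as possible and duplicating it late. Cai \emph{et al.}~\cite{cai21} designed a distributed policy that makes the processing, routing, and duplication decisions jointly. Their main result \cite[Theorem~2]{cai21} bounds its backlog and cost in terms of the least cost that any policy can attain.

A proof of such a result has two tasks:
\begin{itemize}
\item to bound the growth of the queues under the given policy;
\item to relate that bound to the performance of all other policies.
\end{itemize}

For the first task, the standard tool is the quadratic Lyapunov function of Tassiulas and Ephremides~\cite{te92}, in its Lyapunov drift-plus-penalty (LDP) form~\cite{neely10}. It was applied to unicast service chains in~\cite{feng18}, and Lyapunov methods also underlie the centralized multicast policies of~\cite{sinha18,zhang18}. This step takes a few lines, and we keep it.

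Most of the work lies in the second task. The proof in~\cite{cai21} is given by reference to~\cite{feng18}, and is developed in the extended version~\cite{cai22}. One argues that nothing is lost by duplicating only into two copies with disjoint destination sets, and only when one of them is forwarded. One then describes the capacity region by flow variables, and obtains a stationary randomized policy of optimal cost \cite[Theorem~1]{cai22}, against which the drift is compared.

The closest alternative is due to Huang and Neely~\cite{huang10}, who bound the drift by the Lagrange dual function evaluated at the backlog vector. We take the use of backlogs as prices from this line of work. Their bound on the dual function \cite[Corollary~1]{huang10} is deduced from a strong duality theorem, and concerns competitors that have the same actions as the algorithm. In the multicast problem a competitor has more actions, since it may duplicate freely, so the reduction of the policy space would still be required.

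In this paper, we handle the whole second task with one explicit choice of prices, equation~\eqref{eq:price}. Our contributions are as follows:
\begin{itemize}
\item We prove an inequality valid against all processing, routing, and duplication policies, by checking it one packet operation at a time (Theorem~\ref{thm:price}).
\item We deduce both bounds of \cite[Theorem~2]{cai21} by one substitution and one telescoping sum (Theorem~\ref{thm:main}). The cost bound also holds at boundary points of the region.
\item We recover the capacity region theorem \cite[Theorem~1]{cai21} as a consequence (Corollary~\ref{cor:region}).
\end{itemize}
The proofs invoke no result from the works cited. The model is that of~\cite{cai21}, with i.i.d.\ arrivals of finite second moment. Two of its definitions need a precise reading for the theorem to be true. These readings are fixed in Remarks~\ref{rem:region} and~\ref{rem:dest} and justified in Section~\ref{sec:examples}.

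\section{System Model}

\subsection{Cloud Network}

The network is a finite directed graph operating in slots $t=0,1,\dots$. We call each link, and the processor of each node, an \emph{interface}. Interface $\ell$ supplies at most $C_\ell>0$ units of resource per slot, at cost $e_\ell\ge 0$ per unit.

\subsection{Service Chain}

There are finitely many services. Data of service $\phi$ passes through stages $m=1,\dots,M_\phi$, and its last stage must reach every node of a destination set $\D$. Amounts of data are nonnegative real numbers.

We treat processing and transmission alike, as in the layered graph of~\cite{zhang18}. A \emph{site} is a tuple $n=(i,\phi,m,\D)$, where $i$ is a node. A \emph{move} $n\to n'$ turns each unit of data at $n$ into $\xi$ units at $n'$, using $r$ units of the resource of an interface $\ell$. There are two kinds:
\begin{itemize}
\item transmission replaces $i$ by $j$ and uses link $(i,j)$, with $r=\xi=1$;
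\item processing replaces $m<M_\phi$ by $m+1$ and uses the processor of $i$, with workload $r=r_\phi^{(m)}>0$ and scaling factor $\xi=\xi_\phi^{(m)}>0$.
\end{itemize}

\subsection{Data Management}

\begin{definition}[Status and Duplication]
The \emph{status} of a packet is the set $q\subseteq\D$ of destinations that it still has to serve. A \emph{duplication} replaces the packet, free of charge, by two copies at the same site whose statuses $s_1,s_2\subseteq\D$ satisfy $q\subseteq s_1\cup s_2$.
\end{definition}

For $n=(i,\phi,m,\D)$, let $\D_n=\D\setminus\{i\}$ if $m=M_\phi$, and $\D_n=\D$ otherwise. A move preserves the status. \emph{Delivery} is automatic: a packet of status $q$ at site $n$ is left with status $q\cap\D_n$, and departs if this set is empty.

Let $a_n^q(t)\ge0$ be the exogenous data of status $q\ne\emptyset$ arriving at site $n$ in slot $t$. The vectors $\va(t)$ are i.i.d., with mean $\vl$ and finite second moment. The initial contents of the network are independent of the arrivals and have finite second moment. For any process $z(t)$, we write
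\begin{equation*}
\overline{z}(T)=\frac1T\sum\nolimits_{t=0}^{T-1}\E\{z(t)\}.
\end{equation*}

\section{Policy Space}

\subsection{General Policy Space}

In each slot, a general policy takes an amount $y_\ell(t)\in[0,C_\ell]$ of each resource, and performs any finite sequence of moves and duplications that these amounts allow. It may use memory and randomization, create overlapping copies, and waste resource. Its cost is $h(t)=\sum_\ell e_\ell y_\ell(t)$.

Let $N(t)$ be the amount of data in the network at the start of slot $t$. The policy is (mean rate) \emph{stable} if $\E\{N(T)\}/T\to0$. The \emph{capacity region} $\Lambda$ consists of the vectors $\vl$ for which some policy is stable under some arrival process of mean $\vl$. The \emph{optimal cost} $h^\star(\vl)$ is the infimum of $\liminf_{T}\overline{h}(T)$ over all such policies and processes.

\begin{remark}\label{rem:region}
In \cite[eq.~(4)]{cai21}, the requirement that traffic be carried is written as a balance of average flows for each destination. That balance does not by itself imply that the traffic can be carried (Section~\ref{sec:ex1}), so we require stability directly. Corollary~\ref{cor:region} confirms that the resulting $\Lambda$ and $h^\star$ are those characterized in \cite[Theorem~1]{cai21}.
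\end{remark}

\subsection{Efficient Policy Space}

The algorithm of~\cite{cai21} uses operations of a special form. An \emph{action} $\gamma$ consists of a move $n\to n'$ and two sets $\emptyset\ne s\subseteq q\subseteq\D_n$. It takes a packet of status $q$ at $n$, moves a copy of status $s$, and keeps a copy of status $q\setminus s$ at $n$ (none if $s=q$). We write $r_\gamma$, $\xi_\gamma$, and $\ell(\gamma)$ for the parameters of its move.

An efficient policy assigns an amount $x_\gamma(t)$ of input data to each action, before $\va(t)$ is seen. The vector $\vx(t)$ lies in the compact convex set
\begin{equation*}
\X=\Big\{\vx\succeq 0:\ \sum\nolimits_{\gamma:\,\ell(\gamma)=\ell}r_\gamma x_\gamma\le C_\ell\ \ \forall\,\ell\Big\},
\end{equation*}
and the cost is $h(t)=h(\vx(t))$, where $h(\vx)=\sum_\gamma e_{\ell(\gamma)}r_\gamma x_\gamma$. Any shortage of data is filled with dummy packets, which amounts to wasting resource. Thus every efficient policy is a general policy. We need no converse.

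\section{Queueing System}

\subsection{Queueing Dynamics}

An efficient policy keeps one queue $k=(n,q)$ for each site $n$ and each nonempty $q\subseteq\D_n$, with backlog $Q_k=Q_n^q$. The vector $\vQ$ lists each queue once. We extend the notation to all $q\subseteq\D$ by
\begin{equation}\label{eq:conv}
Q_n^q=Q_n^{q\cap\D_n},\qquad Q_n^\emptyset=0,
\end{equation}
so that $Q_n^q$ is the backlog of the queue which a packet of status $q$ joins at $n$.

Let $\mu_{k\to}(\vx)$ be the amount that $\vx$ requests from queue $k$. Let $\mu_{\to k}(\vx)$ be the amount that it sends to queue $k$, counting $\xi_\gamma x_\gamma$ for moved copies and $x_\gamma$ for kept copies. Both are linear in $\vx$. Let $a_{\to k}(t)$ be the exogenous data joining queue $k$, with mean $\lambda_{\to k}$. Then
\begin{align}
Q_k(t+1)\le{}&\big[Q_k(t)-\mu_{k\to}(\vx(t))\big]^+\nonumber\\
&+\mu_{\to k}(\vx(t))+a_{\to k}(t).\label{eq:dyn}
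\end{align}
Dummy packets may be discarded or queued. If they are queued, \eqref{eq:dyn} is an equality. In both cases $N(t)\le\|\vQ(t)\|_1$. We put
\begin{equation*}
\langle\vQ,\vl\rangle=\sum\nolimits_{n,q}Q_n^q\lambda_n^q=\sum\nolimits_kQ_k\lambda_{\to k},
\end{equation*}
and note that $\langle\vQ,\one\rangle\ge\|\vQ\|_1$ for the all-ones rate vector $\one$.

\begin{remark}\label{rem:dest}
These dynamics are those of~\cite{cai21}, where a finished packet of status $q$ that reaches $d\in q$ joins the queue $q\setminus\{d\}$. There, however, the symbol for queue $q$ at $d$ has the value zero. In the weights of the algorithm this symbol must be read as in~\eqref{eq:conv}; with the value zero, the algorithm can be unstable (Section~\ref{sec:ex2}).
\end{remark}

\subsection{Problem Formulation}

The aim is to choose $\vx(t)\in\X$ so that the average backlog is finite and the average cost is close to $h^\star(\vl)$. The benchmark $h^\star(\vl)$ ranges over the \emph{general} policy space.

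\section{Capacity Region}

We need only one property of $\Lambda$ and $h^\star$. Given $V\ge0$ and $\vQ\succeq0$, the \emph{weight} of the action $\gamma=(n\to n',q,s)$ is, following~\cite{cai21},
\begin{equation}\label{eq:weight}
w_\gamma=\frac{Q_n^q-Q_n^{q\setminus s}-\xi_\gamma Q_{n'}^s}{r_\gamma}-Ve_{\ell(\gamma)}.
\end{equation}
Let $W_\ell$ be the maximum of $0$ and the weights of the actions on interface $\ell$, and let $W(\vQ)=\sum_\ell C_\ell W_\ell$.

\begin{theorem}\label{thm:price}
For all $V\ge0$, $\vQ\succeq0$, and $\vn\in\Lambda$,
\begin{equation}\label{eq:dual}
\langle\vQ,\vn\rangle\le W(\vQ)+Vh^\star(\vn).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The vector $\vQ$ is fixed throughout. Give each unit of data of status $s$ at site $n$ the \emph{marginal price}
\begin{equation}\label{eq:price}
P_n^s=\max\big\{Q_n^q-Q_n^{q\setminus u}:\ q\subseteq\D_n,\ u\subseteq q\cap s\big\}.
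\end{equation}
The price is nondecreasing in $s$, and the choice $q=u=s\cap\D_n$ shows that $P_n^s\ge Q_n^s\ge0$. Let $(q,u)$ attain the maximum in~\eqref{eq:price}. We examine the three things that can happen to the data.

1) \emph{Delivery} does not change the price, because $P_n^s$ depends only on $s\cap\D_n$, and $P_n^\emptyset=0$.

2) \emph{Duplication} does not lower the total price. Let $s\subseteq s_1\cup s_2$, and put $v=q\setminus(u\cap s_1)$. Passing from $q$ to $v$ removes a subset of $s_1$, and passing from $v$ to $q\setminus u$ removes a subset of $s_2$. Hence
\begin{equation}\label{eq:dup}
P_n^s=(Q_n^q-Q_n^v)+(Q_n^v-Q_n^{q\setminus u})\le P_n^{s_1}+P_n^{s_2}.
\end{equation}

3) A \emph{move} $n\to n'$ with parameters $r,\xi,\ell$ lowers the total price by at most $Ve_\ell+W_\ell$ per unit of resource:
\begin{equation}\label{eq:move}
P_n^s\le\xi P_{n'}^s+r\,(Ve_\ell+W_\ell).
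\end{equation}
If $u=\emptyset$, the left side is zero. Otherwise $(n\to n',q,u)$ is an action, and its weight is at most $W_\ell$. This says that $P_n^s\le\xi Q_{n'}^u+r(Ve_\ell+W_\ell)$, and $Q_{n'}^u\le P_{n'}^u\le P_{n'}^s$.

Now take any general policy that is stable for arrivals of mean $\vn$, and let $Z(t)$ be the total price of the data it holds at the start of slot $t$. Arrivals add at least $\langle\vQ,\va(t)\rangle$. By 1)--3), the operations of the slot remove at most $\sum_\ell(Ve_\ell+W_\ell)y_\ell(t)$. Therefore
\begin{equation*}
Z(t+1)-Z(t)\ge\langle\vQ,\va(t)\rangle-Vh(t)-W(\vQ).
\end{equation*}
Taking expectations, averaging over $t<T$, and using $Z(0)\ge0$,
\begin{equation*}
\langle\vQ,\vn\rangle\le W(\vQ)+V\overline{h}(T)+\E\{Z(T)\}/T.
\end{equation*}
The last term tends to zero, since $0\le Z(T)\le N(T)\max_{n,s}P_n^s$. Take the lower limit in $T$, and then the infimum over policies and arrival processes.
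\end{IEEEproof}

\begin{remark}
The backlogs themselves would not serve as prices here, because they need not satisfy~\eqref{eq:dup}. Definition~\eqref{eq:price} repairs this in the way that a modulus of continuity produces a subadditive function from an arbitrary one. Inequalities \eqref{eq:dup} and~\eqref{eq:move} are analogues of the splitting and path steps in the Dreyfus--Wagner recursion for Steiner trees~\cite{dw71}.
\end{remark}

\section{Control Policy Design}

\subsection{The LDP Approach}

We recall the standard drift computation~\cite{neely10}. Let $L(t)=\|\vQ(t)\|_2^2/2$ and $\Delta(t)=L(t+1)-L(t)$. For $Q,a,b\ge0$, the bounds $([Q-b]^+)^2\le(Q-b)^2$ and $[Q-b]^+\le Q$ give
\begin{equation*}
([Q-b]^++a)^2\le Q^2+a^2+b^2+2Q(a-b).
\end{equation*}
Apply this to~\eqref{eq:dyn} and sum over the queues. Writing $\vQ=\vQ(t)$ and $\vx=\vx(t)$, every efficient policy satisfies
\begin{align}
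&\E\{\Delta(t)\mid\vQ,\vx\}\nonumber\\
&\quad\le B+\sum\nolimits_kQ_k\big[\lambda_{\to k}+\mu_{\to k}(\vx)-\mu_{k\to}(\vx)\big]\label{eq:drift1}\\
&\quad=B+\langle\vQ,\vl\rangle-Vh(\vx)-\sum\nolimits_\gamma w_\gamma r_\gamma x_\gamma,\label{eq:drift2}
\end{align}
where
\begin{equation*}
B=\max_{\vx\in\X}\frac12\sum_k\E\big\{\mu_{k\to}(\vx)^2+(\mu_{\to k}(\vx)+a_{\to k}(0))^2\big\}
\end{equation*}
is finite and independent of $V$. For~\eqref{eq:drift2}, observe that by \eqref{eq:conv} and~\eqref{eq:weight} the coefficient of $x_\gamma$ in~\eqref{eq:drift1} is
\begin{equation*}
Q_n^{q\setminus s}+\xi_\gamma Q_{n'}^s-Q_n^q=-r_\gamma(w_\gamma+Ve_{\ell(\gamma)}).
\end{equation*}

\subsection{Control Policy}

In the algorithm of~\cite{cai21}, each interface $\ell$ does the following in every slot:

1) it evaluates~\eqref{eq:weight} at $\vQ(t)$ and picks one of its actions $\gamma$ of largest weight, breaking ties arbitrarily;

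2) it sets $x_\gamma(t)=C_\ell/r_\gamma$ if $w_\gamma>0$, and leaves all its remaining variables at zero.

Under this rule, the last sum in~\eqref{eq:drift2} equals $W(\vQ(t))$.

\subsection{Performance Analysis}

The next statement contains \cite[Theorem~2]{cai21}. For $\vl$ in the interior of $\Lambda$, an $\epsilon$ as in the statement always exists.

\begin{theorem}\label{thm:main}
Let the arrivals be i.i.d.\ with finite second moment and mean $\vl\in\Lambda$. For every $V\ge0$, the algorithm is stable, and
\begin{equation}\label{eq:backlog}
\limsup_{T\to\infty}\overline{\|\vQ\|_1}(T)\le\frac B\epsilon+\frac{h^\star(\vl+\epsilon\one)-h^\star(\vl)}{\epsilon}\,V
\end{equation}
for every $\epsilon>0$ with $\vl+\epsilon\one\in\Lambda$. For every $V>0$,
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\overline{h}(T)\le h^\star(\vl)+\frac BV.
\end{equation}
\end{theorem}

\begin{IEEEproof}
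Let $\epsilon\ge0$ and $\vl+\epsilon\one\in\Lambda$. By Theorem~\ref{thm:price}, every $\vQ\succeq0$ satisfies
\begin{equation*}
\langle\vQ,\vl\rangle-W(\vQ)\le Vh^\star(\vl+\epsilon\one)-\epsilon\|\vQ\|_1.
\end{equation*}
Substitute this in~\eqref{eq:drift2}, take expectations, and average over $t<T$:
\begin{align}
&\frac{\E\{L(T)-L(0)\}}{T}+V\overline{h}(T)+\epsilon\,\overline{\|\vQ\|_1}(T)\nonumber\\
&\hspace{1.3in}\le B+Vh^\star(\vl+\epsilon\one).\label{eq:key}
\end{align}

Take $\epsilon=0$. Since $L(T)\ge0$, we obtain~\eqref{eq:cost}. Since $\overline{h}(T)\ge0$, we also obtain $\E\{L(T)\}=\mathcal{O}(T)$, and hence $\E\{\|\vQ(T)\|_1\}=\mathcal{O}(\sqrt T)$ by the Cauchy--Schwarz inequality. So the algorithm is stable, and the definition of $h^\star$ gives $\liminf_T\overline{h}(T)\ge h^\star(\vl)$. Using this and $L(T)\ge0$ in~\eqref{eq:key} with $\epsilon>0$ yields~\eqref{eq:backlog}.
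\end{IEEEproof}

This completes the proof of the main theorem. The flow characterization \cite[Theorem~1]{cai21}, from which the earlier analysis starts, can now be derived from~\eqref{eq:key}.

\begin{corollary}\label{cor:region}
A vector $\vl\succeq0$ lies in $\Lambda$ if and only if some $\vf\in\X$ satisfies
\begin{equation}\label{eq:flow}
\lambda_{\to k}+\mu_{\to k}(\vf)\le\mu_{k\to}(\vf)\quad\text{for every queue }k.
\end{equation}
In that case, $h^\star(\vl)$ is the minimum of $h(\vf)$ over these $\vf$, and a stable stationary randomized policy attains it.
\end{corollary}

\begin{IEEEproof}
Given such an $\vf$, let each interface $\ell$, independently in every slot, devote its capacity to its action $\gamma$ with probability $\beta_\gamma=r_\gamma f_\gamma/C_\ell$, and idle otherwise. Then $\vx(t)$ has mean $\vf$ and is independent of $\vQ(t)$, so \eqref{eq:drift1} gives $\E\{\Delta(t)\}\le B$. As above, the policy is stable. Its cost is $h(\vf)$, so $\vl\in\Lambda$ and $h^\star(\vl)\le h(\vf)$.

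Conversely, let $\vl\in\Lambda$. For each $T$, run the algorithm from empty queues with $V=\sqrt T$, queueing the dummy packets, and put $\vf_T=\overline{\vx}(T)\in\X$. Inequality~\eqref{eq:key} with $\epsilon=0$ gives $h(\vf_T)\le h^\star(\vl)+B/\sqrt T$ and $\E\{L(T)\}=\mathcal{O}(T^{3/2})$. Equality in~\eqref{eq:dyn}, together with $[z]^+\ge z$, gives
\begin{equation*}
\lambda_{\to k}+\mu_{\to k}(\vf_T)-\mu_{k\to}(\vf_T)\le\E\{Q_k(T)\}/T,
\end{equation*}
and the right side is $\mathcal{O}(T^{-1/4})$. Any limit point $\vf\in\X$ of $(\vf_T)$ therefore satisfies~\eqref{eq:flow} and $h(\vf)\le h^\star(\vl)$.
\end{IEEEproof}

\subsection{Complexity of the Proof}

The drift bound and the concluding telescoping sum are shared with~\cite{neely10,cai22}. Everything else in the proof of Theorem~\ref{thm:main} is the price argument of Theorem~\ref{thm:price}. It replaces the reduction to efficient duplication, the extraction of limiting flows from an arbitrary policy, and the construction of an optimal stationary policy. It also avoids the convexification and strong duality used in~\cite{huang10}. Since $\epsilon=0$ is allowed in~\eqref{eq:key}, no continuity of $h^\star$ is needed, and no time average is assumed to converge. That efficient policies lose neither throughput nor cost is now a conclusion, contained in Corollary~\ref{cor:region}.

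\section{Numerical Examples}\label{sec:examples}

Two small examples explain Remarks~\ref{rem:region} and~\ref{rem:dest}. They are not used in the proofs. Both have nodes $\sigma,d_1,d_2$, zero costs, and one service with $M_\phi=1$ and $\D=\{d_1,d_2\}$.

\subsection{Capacity Region}\label{sec:ex1}

Take links $(\sigma,d_1)$, $(d_1,d_2)$, and $(d_2,d_1)$, each of capacity $1$. Let packets of status $\{d_1\}$ and packets of status $\{d_2\}$ arrive at $\sigma$, each at rate $2/3$.

The balance \cite[eq.~(4)]{cai21} asks that, for each destination $d$ and each node other than $d$, data whose status contains $d$ leave at least as fast as it enters. It is met by a flow of status $\D$ on $(\sigma,d_1)$ and a flow of status $\{d_2\}$ on $(d_1,d_2)$, each of rate $2/3$. Every link has spare capacity, so the balance can still be met after any sufficiently small increase of the coordinates of $\vl$. Yet distinct data arrives at $\sigma$ at rate at least $4/3$, and can leave at rate at most $1$. No policy is stable, so this balance alone cannot define $\Lambda$.

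\subsection{Weights at the Destinations}\label{sec:ex2}

Take links $(\sigma,d_1)$ and $(\sigma,d_2)$ of capacity $1$, and links $(d_1,d_2)$ and $(d_2,d_1)$ of capacity $1/10$. Let packets of status $\D$ arrive at $\sigma$ at rate $1/2$, and let all other rates be positive and sufficiently small. Duplicating at $\sigma$ leaves spare capacity on every link, so $\vl$ is interior to $\Lambda$.

Suppose that the weights used $Q_{d_1}^{\D}=Q_{d_2}^{\D}=0$ in place of~\eqref{eq:conv}. On either link out of $\sigma$, sending a packet of status $\D$ whole would have weight $Q_\sigma^{\D}$, which is at least the weight of any action that splits it. With ties broken in its favor, no packet is ever split at $\sigma$. Each of these packets must then cross a link between $d_1$ and $d_2$. Those links have total capacity $1/5<1/2$, so the backlog grows linearly.

\section{Conclusions}

We gave a short, self-contained proof of the backlog and cost bounds of Cai \emph{et al.} for multicast service chain control, under their arrival assumptions and the readings fixed in Remarks~\ref{rem:region} and~\ref{rem:dest}. Marginal prices turn any backlog vector into a bound on every processing, routing, and duplication policy, and this bound is the one that the drift computation requires. The description of the capacity region and the optimality of efficient duplication follow from it.

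\end{document}
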